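# Learning monomials over hidden, arbitrarily correlated variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a monomial in correlated Gaussian variables can be learned when the variables themselves are hidden. The learner sees a Gaussian vector in $\mathbb R^p$ and the product of $k$ unknown linear forms in it. We show that $\mathrm{poly}(p,k)$ random examples suffice to recover all $k$ forms, with multiplicities, to any accuracy $\epsilon$ in time $\mathrm{poly}(p,k,\log(1/\epsilon))$. The forms may be linearly dependent, repeated, or arbitrarily close to one another, and the sample size does not depend on $\epsilon$. In particular, products of integer linear forms can be factored exactly in polynomial time from random examples, without queries. Starting from a coarse estimate obtained from moments, the algorithm alternates linear regression with a Newton iteration that acts on the feature space of the regression. It needs $O(k\log(pk/\epsilon))$ significant bits of each response, which is optimal up to a constant factor as $\epsilon\to0$.

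**Keywords:** monomial, hidden variables, log-transform, polynomial factorization, random examples, dependent features

## 1. Introduction

Suppose that we are given i.i.d. pairs $(x,y)\in\mathbb R^p\times\mathbb R$ with

$$x\sim\mathcal N(0,\Phi),\qquad y=f(x),$$

and want to identify $f$. Andoni, Dudeja, Hsu and Vodrahalli (2019) solved this problem when $f$ is a sparse monomial, by regressing $\log|y|$ on the features $\log|x_j|$. Their variables may be highly correlated, and $\Phi$ may be singular. The result relies on two assumptions:

1. The variables in which $f$ is a monomial are observed. As those authors point out, a change of coordinates as simple as whitening can turn $f$ into a dense polynomial.
2. The correlations are bounded away from $\pm1$. The sample size grows inversely with the gap.

We ask whether efficient learning survives the loss of both. The target is then

$$f(x)=c\prod_{i=1}^k\langle a_i,x\rangle,$$

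where the vectors $a_i$ are unknown and unrestricted. We want to recover the hidden variables $\langle a_i,x\rangle$, even when some of them are exponentially close to each other. The available approaches fall short in different ways.

1. Linear regression on all monomials of degree $k$ needs $\binom{p+k-1}{k}$ examples.
2. Black-box factorization (Kaltofen and Trager, 1990; Koiran and Ressayre, 2018) takes polynomial time, but it evaluates $f$ along lines and planes of its own choosing.
3. The function $\log|f|$ is a one-hidden-layer network with positive weights. Recent moment methods for positive ReLU networks (Diakonikolas et al., 2026; Zheng, 2026) can be adapted to it, at a cost of $\mathrm{poly}(p,k,1/\epsilon)$ examples and time. This is exponential in the number of bits recovered.
4. Local refinement of the $a_i$, for instance by the Gauss–Newton method, degenerates as factors approach each other. Treating clusters separately does not obviously help: if the factors lie at distances $2^{-1},2^{-2},\dots,2^{-k}$ from a common point, there is no wide gap at which to separate them.

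**Our contributions.** We give an algorithm that uses $\mathrm{poly}(p,k)$ examples and recovers every hidden variable to accuracy $\epsilon$ in time $\mathrm{poly}(p,k,\log(1/\epsilon))$. It makes no assumption on the $a_i$ and does not know $\Phi$.

After a coarse initial estimate, the algorithm does not estimate the factors again until its last step. It maintains a linear space of polynomial dimension that nearly contains the powers of every factor. Newton's iteration for $1/(1-\ell)$ shows that such a space can be made much more accurate *without data and without knowing the linear form $\ell$*, at a polynomial cost in dimension. Regression in the enlarged space then gives better estimates of the power sums of the factors, and these let us shrink the dimension again. Each cycle squares the error, and no step depends on the distances between factors.

## 2. Preliminaries

### 2.1. Problem statement

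The examples are i.i.d. copies of

$$x\sim\mathcal N(0,\Phi),\qquad y=e^{\nu}f(x),\qquad f(x)=c\prod_{i=1}^k\langle a_i,x\rangle. \tag{1}$$

The total degree $k$ is known, $c\ne0$, and each $\langle a_i,x\rangle$ has positive variance. Exponents are represented by repeating a factor. The perturbation $\nu$ models rounding of the response. It may be random and may depend on $x$, subject to $|\nu|\le\nu_0$. The noiseless case is $\nu_0=0$.

Vectors $\hat a_1,\dots,\hat a_k$ are *$\epsilon$-accurate* if, after reordering,

$$|\mathrm{corr}(\langle\hat a_i,x\rangle,\langle a_i,x\rangle)|\ge1-\epsilon\qquad\text{for all }i\in[k].$$

Run-time counts operations on real numbers: arithmetic, comparisons, elementary functions, Gaussian sampling and symmetric eigendecompositions.

An instance is *standardized* if $x\sim\mathcal N(0,I_d)$, $\|a_i\|=1$ and $|\log|c||=O(k)$. Section 4.4 reduces the general problem to this case with $d\le p$. We assume $d\ge2$, since $d=1$ is trivial.

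### 2.2. Concepts and results from learning theory

**Theorem 1 (Blumer et al., 1989)** *Let $\mathcal C$ be a class of sets of VC dimension $V$. With probability $1-\delta$, an i.i.d. sample of size $O(\beta^{-1}(V\log(2/\beta)+\log(2/\delta)))$ meets every set in $\mathcal C$ of probability at least $\beta$.*

We apply this to sets of the form $\{x:|Q(x)|>t\}$. Their VC dimension is $O(D)$ when $Q$ ranges over a linear space of dimension $D$. It is $\mathrm{poly}(d,S)$ when $Q$ ranges over arithmetic circuits of size $S$ with arbitrary real constants (Goldberg and Jerrum, 1995).

By *ridge regression at level $\mu$* we mean minimizing $\sum_{s=1}^n(Y_s-\langle\theta,\phi(x_s)\rangle)^2+\mu^2\|\theta\|^2$. Suppose that some $\theta^*$ has norm at most $B$ and all residuals at most $B\mu$. Comparing objective values shows that the minimizer satisfies

$$\|\hat\theta\|\le B\sqrt{n+1},\qquad \max_s|Y_s-\langle\hat\theta,\phi(x_s)\rangle|\le B\mu\sqrt{n+1}. \tag{2}$$

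### 2.3. Additional notations

Vectors carry the Euclidean norm and matrices the operator norm. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $H_n$ is the $n$-th orthonormal Hermite polynomial.

A *form* is a homogeneous polynomial. For a form $Q$, let $\|Q\|$ be the maximum of $|Q|$ on the unit ball of $\mathbb C^d$. The norm of a polynomial is the sum of the norms of its homogeneous parts. This norm is submultiplicative, also on the algebra $\mathcal A_m$ of polynomials modulo terms of degree greater than $m$. Polynomials are stored as arithmetic circuits. Homogeneous parts, inverses, exponentials and logarithms in $\mathcal A_m$ can be computed with $\mathrm{poly}(m)$ overhead.

**Lemma 2** *Let $Q$ be a real polynomial of degree at most $J\ge1$, and let $\xi\sim\mathcal N(0,I_d)$. If $\mathbb P[|Q(\xi)|\le t]\ge1/2$, then $\|Q\|\le(CJd)^Jt$.*

**Proof** The inequality of Carbery and Wright (2001) states that $\mathbb P[|Q(\xi)|\le\tau\|Q\|_{L_2}]\le CJ\tau^{1/J}$ for $Q\neq0$. Hence $\|Q\|_{L_2}\le(CJ)^Jt$. The Hermite expansion of $Q$ has at most $(d+1)^J$ terms. For $|z|\le1$ and a standard Gaussian $g$, we have $|H_n(z)|=|\mathbb E(z+\mathrm ig)^n|/\sqrt{n!}\le4^n$. So $|Q|\le(4\sqrt{d+1})^J\|Q\|_{L_2}$ on the complex unit ball. Cauchy's estimate gives the same bound for each homogeneous part. ■

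We fix a large integer constant $\kappa$, then a large integer constant $C_0$ depending on $\kappa$, and set

$$\Lambda=C_0dk,\qquad r=\Lambda^{-\kappa^2},\qquad\rho=\Lambda^{-4}.$$

The letter $C$ denotes absolute constants that may change from line to line and **do not depend on $\kappa$ or $C_0$**. For $J\le2\kappa k$, the bound in Lemma 2 is at most $\Lambda^Jt$.

## 3. Learning hidden monomials

### 3.1. Algorithm

Consider a standardized instance. Call $x^\circ$ a *base point* if $\|x^\circ\|\le\Lambda$ and $|\langle a_i,x^\circ\rangle|\ge\Lambda^{-3}/2$ for all $i$. Its *local factors* and their power sums are

$$u_i=\frac{\rho\,a_i}{\langle a_i,x^\circ\rangle},\qquad P_j(z)=\sum_{i=1}^k\langle u_i,z\rangle^j.$$

We have $\Lambda^{-5}\le\|u_i\|\le1/2$, and for $\|z\|\le1$,

$$\log\frac{f(x^\circ+\rho z)}{f(x^\circ)}=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}P_j(z). \tag{3}$$

The algorithm alternates between two kinds of information about the factors. At working degree $m$, we call a real linear combination *bounded* if its coefficients have absolute sum at most $\Lambda^{Cm}$.

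**Definition 3** *An $(m,\eta)$-sketch consists of real forms $\hat P_j$ of degree $j$, for $1\le j\le2m$, with $\|\hat P_j-P_j\|\le\eta$.*

*An $(m,\eta)$-envelope of vectors $v_1,\dots,v_k$ is a list $\Psi$ of real forms of degree at most $m$ and norm at most $\Lambda^{Cm}$, such that for all $i$ and all $0\le j\le m$, the power $\langle v_i,\cdot\rangle^j$ is within $\eta$ of a bounded combination of the members of degree $j$.*

*Both are given by circuits of total size at most $\Lambda^C$.*

The combinations in an envelope only have to exist. The algorithm does not know them.

**Algorithm 1** Learn Hidden Monomial

**Require:** examples from a standardized instance, and an accuracy $\alpha\in(0,1/2)$.

1. Find at most $k$ unit vectors that cover the $a_i$, up to sign, within distance $r$ (Lemma 8). Set $m\leftarrow1$ and $\Psi\leftarrow\{1,z_1,\dots,z_d\}$.
2. Regress $\log|y|$ on features built from $\Psi$ and the cover. Obtain a base point and a $(2m,r^{m/2})$-sketch (Lemma 12).
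3. If $m<k$, turn the sketch into a $(2m,r^{2m})$-envelope $\Psi$ of the $a_i$ (Corollary 11), double $m$, and return to Step 2.
4. Fix the base point and one final batch of examples. Repeatedly square the error of the sketch (Lemma 13) until it is at most $(\alpha/\Lambda)^{\kappa k}$.
5. **Return** the factors read off from the sketch (Lemma 14).

### 3.2. Performance guarantees

**Theorem 4** *There are an absolute constant $K$ and an algorithm with the following property. Let $\epsilon\in(0,1/2)$, and consider the model in Eq. (1) with $\nu_0\le(\epsilon/(pk))^{Kk}$. The algorithm draws at most $(2pk)^K$ examples, runs in time $\mathrm{poly}(p,k,\log(1/\epsilon))$, and returns $\epsilon$-accurate vectors with probability at least $9/10$. If $\nu_0=0$, then with probability at least $9/10$ the same examples serve for all $\epsilon$ simultaneously.*

**Corollary 5** *Let $\Phi=I_p$ and $\nu_0=0$, and suppose that the $a_i$ have $B$-bit integer entries. Then $f$ and its factorization can be found exactly, with probability at least $9/10$, from $\mathrm{poly}(p,k)$ examples in time $\mathrm{poly}(p,k,B)$.*

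**Proof** Take $\epsilon=(2^{B}p)^{-C}$ and divide each $\hat a_i$ by its coordinate of largest magnitude. The corresponding ratios for $a_i$ have denominators at most $2^B$, so continued fractions recover them. One response then gives the leading constant. ■

The exponent $\Theta(k)$ in the condition on $\nu_0$ cannot be reduced.

**Proposition 6** *If $\nu_0=\epsilon^{k/4}$, then any algorithm that returns $\epsilon$-accurate vectors with probability $9/10$ needs $\Omega(\epsilon^{-1/4}/k^2)$ examples, even for $\Phi=I_2$.*

**Proof** See Appendix E. ■

**Remark 7** *The exponent $K$ is very large, and the algorithm is not meant to be practical. Unlike in the case of observed variables, polynomial dependence on $p$ is necessary: already $k=1$ is dense linear regression.*

## 4. From coarse estimates to arbitrary precision

The proof of Theorem 4 has four steps:

1. We locate the factors to inverse-polynomial accuracy (Lemma 8).
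2. We show that a sketch with error $\eta$ yields an envelope with error $\eta^4$ (Corollary 11).
3. We show that regression turns this envelope into a sketch with error $\eta^2$ (Lemmas 12 and 13).
4. We extract the factors from a sufficiently accurate sketch (Lemma 14).

The first and last steps adapt known techniques. The new part is the cycle formed by the middle two. All lemmas in this section concern standardized instances.

### 4.1. A coarse cover

**Lemma 8** *Suppose that $\nu_0\le(r/(dk))^C$. Using $\mathrm{poly}(d,k,1/r)$ examples and time, with probability $0.99$ one can find a set $\mathcal B$ of at most $k$ unit vectors such that each $a_i$ is within $r$ of $\pm b$ for some $b\in\mathcal B$.*

The proof, in Appendix D, follows the refine-and-prune scheme of Diakonikolas et al. (2026) and Zheng (2026). The cover is never updated afterwards.

### 4.2. From sketches to envelopes

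**Lemma 9 (Compression)** *Fix a base point and $1\le m\le2k$, and draw $\Lambda^2$ standard Gaussian vectors, called probes. With probability $1-\Lambda^{-2}$, the following holds for every $(m,\eta)$-sketch with $\eta\le\Lambda^{-\kappa m}$. In time $\Lambda^C$ one can compute an $(m,\eta^{1/7})$-envelope $\Psi_0\ni1$ of the $u_i$, and explicit bounded combinations $\tilde P_j$ of its degree-$j$ members with $\|\tilde P_j-P_j\|\le\eta^{1/7}$ for $1\le j\le m$. The circuit size of $\Psi_0$ does not depend on that of the sketch.*

**Proof** [Proof sketch] The $j$-th powers of the factors span a space of dimension at most $k$, whose elements are controlled by their values at the probes. The form $P_{2j}$ supplies a Gram matrix for this space. Ridge regression then expresses multiplication by $\langle u_i,z\rangle$, from degree $j-1$ to degree $j$, through a matrix of linear forms that does not depend on $i$. The envelope consists of entries of products of these matrices. Appendix A contains the full proof. ■

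Compression worsens the error from $\eta$ to $\eta^{1/7}$. The next lemma more than makes up for this. For a list $\Psi_0\ni1$, let $\Psi_0^{[q]}$ consist of those products of $q$ members of $\Psi_0\cup\{z_l\psi:l\in[d],\psi\in\Psi_0\}$ that have degree at most $m$.

**Lemma 10 (Amplification)** *Let $\ell$ be a real linear form with $\|\ell\|\le1$. Suppose that for $1\le j\le m$, the power $\ell^j$ is within $\theta$ of a combination $w_j$ of the degree-$j$ members of $\Psi_0$, with absolute coefficient sum at most $B\ge1$. Then $\ell^j$ is within $(2m\theta)^q$ of a combination of the degree-$j$ members of $\Psi_0^{[q]}$, with absolute coefficient sum at most $(CdmB)^q$.*

**Proof** Work in $\mathcal A_m$. Put $w=1+\sum_jw_j$ and

$$\Delta=1-(1-\ell)w=(1-\ell)\sum_{j=1}^m(\ell^j-w_j).$$

Then $\|\Delta\|\le2m\theta$, and $\Delta$ is a combination of the forms $\psi$ and $z_l\psi$ with $\psi\in\Psi_0$. Since $w=(1-\Delta)(1-\ell)^{-1}$,

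$$(1-\ell)^{-1}=w(1+\Delta+\dots+\Delta^{q-1})+\Delta^q(1-\ell)^{-1}.$$

The first term on the right is a combination of $\Psi_0^{[q]}$ with the stated coefficient bound. Each homogeneous part of the second term has norm at most $\|\Delta\|^q$. Comparing parts of degree $j$ finishes the proof. ■

**Corollary 11** *On the event of Lemma 9, the list $\Psi=\Psi_0^{[36]}$ is an $(m,\eta^4)$-envelope both of the $u_i$ and of the $a_i$.*

**Proof** For the $u_i$, the error is at most $(2m\eta^{1/7})^{36}\le\eta^5$. Passing to $a_i=\pm u_i/\|u_i\|$ multiplies errors and coefficients by at most $\Lambda^{5m}\le1/\eta$. ■

Every envelope after the initial one is built in this way. Therefore the constants in Definition 3 do not grow from one round to the next.

### 4.3. From envelopes to sketches

**Lemma 12** *Let $1\le m\le2k$ and $\nu_0\le r^m$. Suppose that we have the cover of Lemma 8 and an $(m,r^m)$-envelope of the $a_i$. Using $\Lambda^C$ fresh examples and time, with probability $1-C\Lambda^{-2}$ one can compute a base point and a $(2m,r^{m/2})$-sketch at that point.*

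**Proof** [Proof sketch] Expanding each $\log|\langle a_i,x\rangle|$ to order $m$ around a nearby cover point shows that $\log|f|$ is nearly linear in known features. The fitted function is accurate on most inputs. By analyticity, its Taylor coefficients at a random point are accurate too. The losses total $\Lambda^{C\kappa m}$, which is small compared with the gain $r^{-m}=\Lambda^{\kappa^2m}$. Appendix B.1 contains the full proof. ■

Continuing in this way would require ever higher degrees and fresh examples. Once $m\ge k$, however, we can afford losses of $\Lambda^{Ck}$. We can then undo the log-transform and stay at degree $k$.

**Lemma 13** *Fix a base point, and draw the probes and one batch of $\Lambda^C$ examples. With probability $1-C\Lambda^{-2}$, the following holds for all $\eta$ with $\nu_0^{1/4}\le\eta\le\Lambda^{-\kappa k}$. Every $(k,\eta)$-sketch can be turned into a $(k,\eta^2)$-sketch in time $\Lambda^C$, with no further examples or randomness.*

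**Proof** See Appendix B.2. ■

### 4.4. Recovering the factors

**Lemma 14** *Fix a base point and draw one Gaussian vector. With probability $1-2/\Lambda$, the following holds for all $\alpha\in(0,1/2)$. From any $(k,(\alpha/\Lambda)^{\kappa k})$-sketch one can compute, in time $\mathrm{poly}(d,k,\log(1/\alpha))$, unit vectors that are within $\alpha$ of $\pm a_1,\dots,\pm a_k$ in some order.*

**Proof** See Appendix C. ■

**Proof of Theorem 4** Consider first a standardized instance. The initial list $\Psi$ is a $(1,0)$-envelope. Lemma 12 and Corollary 11 turn an $(m,r^m)$-envelope into a $(2m,r^{2m})$-envelope; the corollary applies because $r^{m/2}\le\Lambda^{-2\kappa m}$.

The loop ends with $k\le m<2k$, so its last sketch contains a $(k,\Lambda^{-\kappa k})$-sketch. Step 4 applies Lemma 13 $O(\log\log(4/\alpha))$ times, always with $\eta>(\alpha/\Lambda)^{\kappa k}$. Lemma 14 then gives the factors within $\alpha$.

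Take $\alpha=\epsilon/4$. All conditions on $\nu_0$ hold if $K$ is large. The total failure probability is at most $0.02$. Neither the success events nor the number $n_0=\mathrm{poly}(d,k)$ of examples depends on $\alpha$.

For a general instance, first draw $\mathrm{poly}(p,k)$ examples. Almost surely they span the range of $\Phi$, whose dimension we call $d$. Whitening by their empirical second moment matrix gives a map $W$, injective on that range, with $Wx\sim\mathcal N(0,\Sigma)$. With probability $0.99$, we have $\|\Sigma-I_d\|_F\le1/(Cn_0)$.

The function $f$ is a constant times a product of $k$ unit linear forms in $Wx$. By Pinsker's inequality, the next $n_0+1$ examples are within total variation $0.01$ of examples with standard Gaussian inputs, so we may analyze the latter. Divide all responses by the magnitude of the first one. By Markov's inequality, the new constant satisfies $|\log|c||\le Ck$ with probability $0.99$. The instance is now standardized.

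Since $\|\Sigma-I_d\|\le1/2$, Euclidean error $\alpha$ gives correlation at least $1-8\alpha^2\ge1-\epsilon$ in absolute value. We return the computed vectors multiplied by $W^T$. ■

## 5. Related work

### 5.1. Learning polynomials from random examples

Andoni et al. (2014) learn sparse polynomials under product distributions, at a cost exponential in the degree. Andoni et al. (2019) introduced the analysis of the log-transform for correlated variables, and Appendix D uses their Hermite expansion of $\log|\cdot|$. Chen and Meka (2020) learn polynomials of a few hidden directions with polylogarithmic dependence on $1/\epsilon$. They need a non-degeneracy condition, and their bounds are not polynomial in the degree and the number of directions.

### 5.2. Positive networks and mixtures

Implicit computation of high-order moments is due to Liu and Li (2022) and Diakonikolas and Kane (2025). Building on it, Diakonikolas et al. (2026) and Zheng (2026) learn positive ReLU networks in time $\mathrm{poly}(d,k,1/\epsilon)$ without separation. These are the closest earlier results, and Lemma 8 is their analogue for the logarithm. Theorem 4 has no analogue for ReLUs, because two neurons at angle $\theta$ agree with a single neuron on all but an $O(\theta)$ fraction of inputs.

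Cao, Qi and Wang (2027) recover noiseless mixtures of linear regressions exactly, regardless of separation. In their setting each example comes from one component, so components can be isolated by filtering on residuals. Here every response involves all the factors.

### 5.3. Algebraic and analytic techniques

Lemma 9 is a regularized relative of Prony's method and of algorithms for learning weighted automata (Beimel et al., 2000; Hsu et al., 2012). Lemma 10 applies the Newton iteration for reciprocals of power series (Kung, 1974) to a whole linear space at once. The features in Lemma 12 are multipole expansions in the spirit of Greengard and Rokhlin (1987). Extrapolation by Taylor expansion and anti-concentration appears in Daskalakis et al. (2021).

## 6. Summary and open problems

A monomial in Gaussian variables can be learned in polynomial time even if its variables are hidden linear forms with no correlation gap. A fixed polynomial number of examples supports recovery to any precision.

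Three questions remain.

1. If the hidden forms are sparse, can the dependence on $p$ in the sample size be made polylogarithmic?
2. Can the Gaussian assumption be relaxed? Its main use is in Lemma 8.
3. What happens with negative exponents, which cause no difficulty for observed variables? Lemmas 8 and 9 both use positivity, and signed networks are subject to correlational query lower bounds (Diakonikolas et al., 2020).

## Appendix A. Proof of Lemma 9

Let $\xi_1,\dots,\xi_N$ be the probes, where $N=\Lambda^2$. Define

$$(U_j)_{s,i}=\langle u_i,\xi_s\rangle^j,\qquad D=D(z)=\mathrm{diag}(\langle u_i,z\rangle)_{i\in[k]}.$$

Throughout, $z$ lies in the complex unit ball, so $\|D\|\le1$. We take $\Gamma=\Lambda^{Cm}$ large enough for the bounds below.

### A.1. The probes control the powers

For $v\in\mathbb R^k$, let $Q_v=\sum_iv_i\langle u_i,\cdot\rangle^j$. By Theorem 1 and Gaussian tail bounds, with probability $1-\Lambda^{-2}$ all probes have norm at most $\Lambda$, and for every $j\le m$ they meet each set $\{|Q_v|>t\}$ of probability at least $1/2$. This event does not involve the sketch.

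On this event, Lemma 2 gives

$$|\mathbf 1^TD^jv|=|Q_v(z)|\le\Lambda^m\max_s|Q_v(\xi_s)|\le\Lambda^m\|U_jv\|.$$

So the real and imaginary parts of the functional $\mathbf 1^TD^j$ factor through $U_j$. That is, there is a row vector $\gamma_j=\gamma_j(z)$ with

$$\mathbf 1^TD^j=\gamma_jU_j,\qquad\|\gamma_j\|\le\Gamma. \tag{4}$$

### A.2. Transition matrices

Let $G_j=U_jU_j^T$ and $K_j(z)=U_{j-1}DU_j^T$. Both have norm at most $\Gamma$, as does $U_j$. Their $(s,s')$ entries are the coefficients of $t^j$ and $t^{j-1}t'$, respectively, in

$$P_{2j}(\xi_{s'}+t\xi_s+t'z),$$

divided by known multinomial coefficients. Define $\hat G_j$ and $\hat K_j(z)$ in the same way from $\hat P_{2j}$. By Cauchy's estimate, their errors have norm at most $\Gamma\eta$. The matrix $\hat K_j(z)$ is linear in $z$, and we compute its coefficients explicitly.

Put $\lambda=\eta^{1/6}$. Since $\kappa$ is large, $8m\Gamma^3\lambda\le1$. Define

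$$A_j(z)=\hat K_j(z)(\hat G_j+\lambda^2I)^{-1},\qquad U_j^+=U_j^T(G_j+\lambda^2I)^{-1}.$$

We have $\Gamma\eta\le\lambda^2/2$, so the first inverse exists and has norm at most $2/\lambda^2$. The resolvent identity gives

$$A_j(z)=U_{j-1}DU_j^++E_j,\qquad\|E_j\|\le\frac{2\Gamma\eta}{\lambda^2}+\frac{2\Gamma^2\eta}{\lambda^4}\le4\Gamma^2\lambda^2.$$

The singular value decomposition of $U_j$ shows that

$$\|U_j^+\|\le1/\lambda,\qquad\|U_jU_j^+\|,\ \|U_j^+U_j\|\le1,\qquad\|U_jU_j^+U_j-U_j\|\le\lambda. \tag{5}$$

### A.3. The envelope

Let $\psi_0=(1,0,\dots,0)$ and $\psi_j(z)=\psi_{j-1}(z)A_j(z)$. The entries of $\psi_j$ are real forms of degree $j$. Let $\Psi_0$ list these entries for $j\le m$. Its circuit has size $O(mdN^2)$. We claim that

$$\|\psi_j\|\le2m\Gamma,\qquad\|\psi_jU_j-\mathbf 1^TD^j\|\le2j\Gamma\lambda. \tag{6}$$

This holds for $j=0$. Suppose that it holds for $j-1$. By Eq. (4), $\psi_{j-1}U_{j-1}D=\gamma_jU_j+e$ with $\|e\|\le2(j-1)\Gamma\lambda$. Therefore

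$$\psi_j=\gamma_jU_jU_j^++eU_j^++\psi_{j-1}E_j.$$

The last term has norm at most $8m\Gamma^3\lambda^2\le\lambda$. By Eq. (5),

$$\|\psi_j\|\le\Gamma+2(j-1)\Gamma+\lambda,\qquad\|\psi_jU_j-\gamma_jU_j\|\le\Gamma\lambda+2(j-1)\Gamma\lambda+\Gamma\lambda.$$

This proves Eq. (6).

Coordinate $i$ of Eq. (6) says that $\langle u_i,z\rangle^j$ is within $2m\Gamma\lambda$ of the bounded combination $\sum_s(U_j)_{s,i}\psi_{j,s}(z)$. Finally, set $\tilde P_j=\sum_s\hat P_j(\xi_s)\psi_{j,s}$. Since $(U_j\mathbf 1)_s=P_j(\xi_s)$, Eq. (6) gives $\|\tilde P_j-P_j\|\le\Lambda^{Cm}\lambda$. Both errors are at most $\eta^{1/7}$ for large $\kappa$. ■

## Appendix B. Proofs of Lemmas 12 and 13

### B.1. Regression on the log-transformed responses

Let $F=\log|f|$ and

$$\Omega=\{x:\|x\|\le\Lambda,\ |\langle b,x\rangle|\ge\Lambda^{-3}\text{ for all }b\in\mathcal B\}.$$

Then $\mathbb P[x\notin\Omega]\le\Lambda^{-2}$. After changing the signs of the $a_i$ and $c$ if necessary, each $a_i$ is within $r$ of some $b_i\in\mathcal B$.

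**Approximation.** On $\Omega$, the ratio $t=\langle a_i,x\rangle/\langle b_i,x\rangle$ satisfies $|t-1|\le r\Lambda^4$. So $\log t$ is within $(r\Lambda^4)^m$ of $\sum_{j=1}^m(-1)^{j-1}(t-1)^j/j$. As a polynomial in $t$, this sum has absolute coefficient sum at most $2^{m+1}$.

Replace each $\langle a_i,x\rangle^j$ by its approximation from the envelope $\Psi$, and sum over $i$. This shows that on $\Omega$, the function $F$ is within $\Lambda^{Cm}r^m$ of a bounded combination of the features

$$1,\qquad\log|\langle b,x\rangle|,\qquad\psi(x)/\langle b,x\rangle^{\deg\psi}\qquad(b\in\mathcal B,\ \psi\in\Psi).$$

There are at most $\Lambda^C$ of them.

**Fitting.** Run ridge regression of $\log|y|$ on these features at level $r^m$, using the examples that lie in $\Omega$. By Eq. (2), the fit $\hat F$ is a bounded combination, and no example lies in

$$\mathcal E=\{x\in\Omega:|\hat F(x)-F(x)|>\Lambda^{Cm}r^m\}.$$

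The function $\hat F-F$ belongs to a space of dimension $\Lambda^C$ that was fixed before the examples were drawn. By Theorem 1, with probability $1-\Lambda^{-2}$ the set $\mathcal E$ has measure at most $\Lambda^{-2}$.

**Choice of the base point.** Put $\sigma=\Lambda^{-\kappa}$. Draw a fresh $g\sim\mathcal N(0,I_d)$ and set $x^\circ=\sqrt{1-\rho^2\sigma^2}\,g$. For an independent standard Gaussian $\xi$, the point $x^\circ+\rho\sigma\xi$ is standard Gaussian. By Markov's inequality, with probability $1-9\Lambda^{-2}$ we have both $g\in\Omega$ and

$$\mathbb P_\xi[x^\circ+\rho\sigma\xi\in\Omega\setminus\mathcal E]\ge3/4. \tag{7}$$

In this case all $|\langle b,x^\circ\rangle|$ and $|\langle a_i,x^\circ\rangle|$ are at least $\Lambda^{-3}/2$. So $x^\circ$ is a base point.

**Taylor coefficients.** Since $\rho\le\Lambda^{-3}/4$, the function $R(z)=(\hat F-F)(x^\circ+\rho z)$ extends holomorphically to the complex unit ball, where $|R|\le\Lambda^{Cm}$. Its homogeneous parts $R_j$ are real forms with $\|R_j\|\le\Lambda^{Cm}$.

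Let $J=\kappa m$, so that $\sigma^J=r^m$, and let $Q=\sum_{j\le J}\sigma^jR_j$. For $\|\xi\|\le\Lambda$,

$$|R(\sigma\xi)-Q(\xi)|\le\Lambda^{Cm}\sum_{j>J}(\sigma\Lambda)^j\le\Lambda^{C\kappa m}r^m.$$

Together with Eq. (7), this gives $|Q(\xi)|\le\Lambda^{C\kappa m}r^m$ with probability at least $1/2$. By Lemma 2, for $j\le4m$,

$$j\|R_j\|\le j\sigma^{-j}\Lambda^J\Lambda^{C\kappa m}r^m\le\Lambda^{C\kappa m}r^m\le r^{m/2}.$$

The last inequality holds once $\kappa\ge2C$.

Let $\hat P_j$ be $(-1)^{j-1}j$ times the degree-$j$ part of $\hat F(x^\circ+\rho z)$. It has a circuit of size $\Lambda^C$. By Eq. (3), $\|\hat P_j-P_j\|=j\|R_j\|$. This proves Lemma 12. ■

### B.2. Regression on the original responses

Assume the event of Lemma 9 with $m=k$, and that all inputs in the batch have norm at most $\Lambda$. Assume also that the batch meets every set $\{|Q|>t\}$ of probability at least $1/2$, where $Q$ ranges over circuits of the size $\Lambda^C$ arising below. That size does not depend on the size of the batch. By Theorem 1, these events hold with probability $1-C\Lambda^{-2}$. They involve neither $\eta$ nor the sketch.

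**Approximation.** Let $h(z)=f(x^\circ+\rho z)$ and $S=\sum_{j=1}^k(-1)^{j-1}P_j/j$. Then $\|S\|\le k$ and $\Lambda^{-Ck}\le|h(0)|\le\Lambda^{Ck}$. The polynomial $h$ has degree $k$, and Eq. (3) gives $h=h(0)\exp S$ in $\mathcal A_k$.

Let $\Psi\supseteq\Psi_0$ be the envelope from Corollary 11. Define $\tilde S$ like $S$, using the known forms $\tilde P_j$. Define $S^*$ like $S$, replacing each $\langle u_i,\cdot\rangle^j$ by its approximation from $\Psi$. Then $\|S^*-S\|\le k^2\eta^4$. The difference $\Delta=S^*-\tilde S$ is a bounded combination of $\Psi$, and $\|\Delta\|\le2k\eta^{1/7}$. Hence, in $\mathcal A_k$,

$$\Big\|h-h(0)\exp(\tilde S)\sum_{l=0}^{27}\frac{\Delta^l}{l!}\Big\|\le\Lambda^{Ck}\eta^4.$$

Take as features all products of degree at most $k$ of one homogeneous part of $\exp\tilde S$ with at most $27$ members of $\Psi$. They have a circuit of size $\Lambda^C$. The last display shows that $h$ is within $\Lambda^{Ck}\eta^4$ of a bounded combination of them.

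**Fitting.** At each example, $z=(x-x^\circ)/\rho$ has norm at most $2\Lambda^5$, and $|y-h(z)|\le\Lambda^{Ck}\eta^4$. Run ridge regression of $y$ on the features at level $\eta^4$, and call the fit $\hat h$. By Eq. (2), the polynomial

$$Q(x)=\hat h((x-x^\circ)/\rho)-f(x)$$

is at most $\Lambda^{Ck}\eta^4$ in magnitude on the batch. It has degree at most $k$ and circuit size $\Lambda^C$, so the same bound holds on a set of probability at least $1/2$. Lemma 2 and the substitution $x=x^\circ+\rho z$ give $\|\hat h-h\|\le\Lambda^{Ck}\eta^4$.

**The new sketch.** In $\mathcal A_{2k}$ we have $\|h^{-1}\|\le2^k/|h(0)|$. So $\hat h=h(1+\Theta)$ with $\|\Theta\|\le\Lambda^{Ck}\eta^4$. For $j\le2k$, let the new $\hat P_j$ be $(-1)^{j-1}j$ times the degree-$j$ part of $\log(\hat h/\hat h(0))$. By Eq. (3), its error is at most $2k\|\log(1+\Theta)\|\le\eta^2$. This proves Lemma 13. ■

## Appendix C. Proof of Lemma 14

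Let $\eta=(\alpha/\Lambda)^{\kappa k}$ and $\tau=\alpha\Lambda^{-11}$. For real $z$ with $\|z\|\le1$, let $o_1(z)\le\dots\le o_k(z)$ be the numbers $\langle u_i,z\rangle$ in increasing order. We first compute these within $\tau^2$.

Modulo $t^{k+1}$,

$$\prod_i(1-o_it)=\exp\Big(-\sum_{j=1}^kP_j(z)t^j/j\Big).$$

Replacing $P_j$ by $\hat P_j$ changes the coefficients by at most $2^{k+1}k\eta$ in absolute sum. Reversing the coefficients gives a monic polynomial $\hat q$ that is within $2^{k+1}k\eta$ of $q(t)=\prod_i(t-o_i)$ on the unit disc.

Let $\theta=8\eta^{1/k}$, and consider the union of the discs of radius $\theta$ around the $o_i$. On its boundary, $|q|\ge\theta^k>|\hat q-q|$. By Rouché's theorem, each component contains equally many roots of $q$ and $\hat q$. So the roots can be matched within $2k\theta$.

The roots of $\hat q$ can be computed within $\theta$ in time $\mathrm{poly}(k,\log(1/\theta))$ (Pan, 2002). Sorting their real parts gives each $o_i(z)$ within $(2k+1)\theta\le\tau^2$.

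Now take $z=\xi/(2\Lambda)$ with $\xi$ standard Gaussian. With probability $1-2/\Lambda$, we have $\|z\|\le1/2$ and

$$|\langle u_i-u_{i'},z\rangle|\ge\Lambda^{-4}\|u_i-u_{i'}\|\qquad\text{for all }i,i'.$$

Order the factors so that $o_i(z)=\langle u_i,z\rangle$. For a coordinate vector $e_l$, the function $t\mapsto o_i(z+te_l)$ is piecewise linear and $\frac12$-Lipschitz on $[0,\tau]$. On each piece it equals $\langle u_{i'},z+te_l\rangle$ for some $i'$. Such an index satisfies $|\langle u_{i'}-u_i,z\rangle|\le\tau$, and hence $\|u_{i'}-u_i\|\le\Lambda^4\tau$.

It follows that the computed value of $(o_i(z+\tau e_l)-o_i(z))/\tau$ is within $(\Lambda^4+2)\tau$ of the $l$-th coordinate of $u_i$. This gives $u_i$ within $\alpha\Lambda^{-6}$. Since $\|u_i\|\ge\Lambda^{-5}$, normalizing gives $\pm a_i$ within $\alpha$. ■

## Appendix D. Proof of Lemma 8

The compression of moments below is that of Liu and Li (2022) and Diakonikolas and Kane (2025). Rounding by Gaussian contractions follows Ma et al. (2016) and Zheng (2026). The pruning test is that of Diakonikolas et al. (2026).

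We use the metric $\mathrm{dist}(a,b)=\sqrt{1-\langle a,b\rangle^2}$ on unit vectors modulo sign. A *$\sigma$-cover* is a set of at most $k$ unit vectors such that each $a_i$ is within $\sigma$ of one of them. Any single vector is a $1$-cover. It suffices to turn a $\sigma$-cover into a $\sigma/2$-cover, and to repeat until $\sigma\le r/2$.

### D.1. Measuring moments

Let $b$ be a unit vector and $T\in(b^\perp)^{\otimes l}$ a unit tensor, and let $N+l\ge2$ be even. For an independent standard Gaussian $g$, put

$$Z=H_N(\langle b,x\rangle)\,\mathrm{Re}\langle T,(x+\mathrm ig)^{\otimes l}\rangle/\sqrt{l!}.$$

The two factors are independent, and Wick's formula gives $\mathbb EZ^2\le2^l$. If $x$ is shifted by $sa$, the mean of $Z$ becomes $s^{N+l}\langle a,b\rangle^N\langle T,a^{\otimes l}\rangle/\sqrt{N!\,l!}$. Comparing with the generating function of the Hermite polynomials gives

$$\mathbb E[Z\log|f(x)|]=\chi_{N+l}\binom{N+l}{l}^{1/2}\sum_i\langle a_i,b\rangle^N\langle T,a_i^{\otimes l}\rangle, \tag{8}$$

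where $\chi_n$ is the $n$-th Hermite coefficient of $\log|\cdot|$. By Andoni et al. (2019, Lemma 9), $|\chi_{2j}|=2^{j-1}(j-1)!/\sqrt{(2j)!}$, which is at least $1/(2j)$.

The $L_4$ norm of $\log|f|$ is at most $Ck$. Replacing $\log|f|$ by $\log|y|$ clipped to $[-B,B]$ therefore changes the left side of Eq. (8) by at most $2^{l/2}(Ck^2/B+\nu_0)$, and leaves variance at most $2^lB^2$. Median-of-means then estimates Eq. (8), divided by $\chi_{N+l}$, within $\eta$ with probability $1-\delta$. It uses $\mathrm{poly}(k,N,2^l,1/\eta,\log(1/\delta))$ examples, provided that $\nu_0\le\eta/\mathrm{poly}(N,2^l)$.

Below, $N$, $2^l$, $1/\eta$ and the number of estimates are all $\mathrm{poly}(d,k,1/r)$. Each estimate uses fresh examples, and we choose $\delta$ so that all succeed with probability $0.995$.

### D.2. Generating candidates

Let $\gamma=1/120$ and $t=\lceil C\log(2k)\rceil$. Every point $b$ of the current cover is a candidate. For each such $b$ and each integer $0\le L\le256t/\sigma^2$, we generate further candidates as follows. Put

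$$\omega^2=\frac t{t+L},\qquad v_i=\frac{a_i-\langle a_i,b\rangle b}{\omega},\qquad w_i=\langle a_i,b\rangle^{2L},\qquad M_j=\sum_iw_iv_i^{\otimes j}(v_i^{\otimes j})^T.$$

For $1\le j\le t$ we have $\binom{2L+2j}{2j}^{1/2}\ge\omega^{-2j}$. So Eq. (8) lets us estimate $M_j$ against any pair of unit tensors that can be contracted efficiently.

**Weights.** Let $\beta_i=\mathrm{dist}(a_i,b)^2$ and

$$\mu_i=w_i\|v_i\|^{2t}=(1-\beta_i)^L(\beta_i/\omega^2)^t.$$

As a function of $\beta_i$, this is maximized at $\omega^2$, where its value $\mu^*$ lies in $[e^{-t},1]$. If $\|v_i\|\ge3$, then $\omega^2\le1/9$, and so $\mu_i\le(\|v_i\|^2e^{-8\|v_i\|^2/9})^t\le e^{-5t}$.

Consider a factor, say $a_1$, with $\sigma/16\le\mathrm{dist}(a_1,b)\le\sigma$. We analyze the choice $L=\lfloor t/\beta_1\rfloor-t$. It gives $t/(t+1)\le\beta_1/\omega^2\le1$, and therefore $\mu_1\ge\mu^*/e$.

**Compression.** Let $V_1$ be the identity on $b^\perp$. Given an isometry $V_j$, compute a symmetric estimate $\hat S_j$ of $V_j^TM_jV_j$ with error at most $\eta=e^{-20t}/d$. Let $Q_j$ contain its top $k$ eigenvectors, or all of them if there are fewer. Set $V_{j+1}=(V_jQ_j)\otimes I$. Each $V_j$ has at most $kd$ columns, and this recursion contracts them with product tensors in polynomial time.

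The matrix $V_j^TM_jV_j$ is positive semidefinite of rank at most $k$. So its quadratic form is at most $2\eta$ on unit vectors in the discarded space. Thus $\delta_{i,j}=w_i\|(I-V_jV_j^T)v_i^{\otimes j}\|^2$ satisfies

$$\delta_{i,1}=0,\qquad\delta_{i,j+1}\le\|v_i\|^2(\delta_{i,j}+2\eta).$$

If $\|v_i\|\le3$, this gives $\delta_{i,t}\le2t9^t\eta\le e^{-10t}$. Otherwise $\delta_{i,t}\le\mu_i\le e^{-5t}$. Hence $\hat M=V_t\hat S_tV_t^T$ satisfies, in nuclear norm,

$$\|\hat M-M_t\|_*\le kd\eta+2\sum_i\sqrt{\mu_i\delta_{i,t}}\le3ke^{-5t}.$$

**Rounding.** Draw standard Gaussians $g_1,\dots,g_{t-1}$ in $b^\perp$. Put $G=g_1\otimes\dots\otimes g_{t-1}\otimes I$, and let $\hat v$ be a top eigenvector of $G^T\hat MG$.

Write $\bar v_i=v_i/\|v_i\|$, ignoring zero vectors. With probability at least $50^{-t}$, all $\langle\bar v_1,g_l\rangle$ are at least $2$. Condition on this event and divide each $g_l$ by $\langle\bar v_1,g_l\rangle$, which does not change $\hat v$. The rescaled vectors are independent, and

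$$\mathbb Eg_lg_l^T\preceq\bar v_1\bar v_1^T+\tfrac14(I-\bar v_1\bar v_1^T).$$

The factors with $\mathrm{dist}(\bar v_i,\bar v_1)\le\gamma$ contribute to $G^TM_tG$ a matrix of trace $\mu\ge\mu_1$ that is within $\gamma\mu$ of $\mu\bar v_1\bar v_1^T$. The remaining factors and the error $\hat M-M_t$ together contribute expected norm at most

$$ek\mu_1(1-\gamma^2/2)^{t-1}+3ke^{-5t}\le\gamma\mu_1/2.$$

So with conditional probability at least $1/2$, we have $\|G^T\hat MG-\mu\bar v_1\bar v_1^T\|\le2\gamma\mu$. By the Davis–Kahan theorem, $\hat v$ is then within $6\gamma$ of $\pm\bar v_1$.

Repeat the rounding $C\,50^t\log(k/r)$ times. For each $\hat v$, add the candidates $b\cos\theta+\hat v\sin\theta$ with $\theta\in\gamma\sigma\mathbb Z\cap[-2\sigma,2\sigma]$. A successful $\hat v$ produces a candidate within $7\gamma\sigma\le\sigma/16$ of $a_1$. By a union bound, with probability $0.995$ every factor has a candidate within $\sigma/16$ at every scale.

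### D.3. Pruning

Choose an even $N$ such that $\zeta=e^{-N\sigma^2/256}$ lies in $[1/(4ek),1/(4k)]$. For a candidate $b'$, consider $\sum_i\langle a_i,b'\rangle^N$. This sum is at least $\zeta$ if some factor is within $\sigma/16$ of $b'$. It is at most $k\zeta^2\le\zeta/4$ if no factor is within $\sigma/8$.

Estimate the sum within $\zeta/8$, using Eq. (8) with $l=0$, and keep the candidates whose estimate is at least $\zeta/2$. Among these, choose a maximal subset with pairwise distances greater than $\sigma/4$. Each chosen point is within $\sigma/8$ of a factor, and no two are that close to the same factor, so at most $k$ points are chosen. Every factor is within $\sigma/16+\sigma/4<\sigma/2$ of a chosen point. ■

## Appendix E. Proof of Proposition 6

Suppose that $1\le n\le\epsilon^{-1/4}/(400k^2)$, and put $\tau=5k^2\sqrt\epsilon$. Then $10n\tau\le\epsilon^{1/4}/8$. With $T_k$ the Chebyshev polynomial, let

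$$f_\pm(x)=2^{1-k}(\tau x_2)^k\Big(T_k\Big(\frac{x_1}{\tau x_2}\Big)\mp1\Big).$$

Each is a product of $k$ forms $x_1-\tau tx_2$, where $t\in[-1,1]$ runs over the roots of $T_k\mp1$. For $f_+$ one root is $1$, while for $f_-$ all roots are at most $\cos(\pi/k)\le1-2/k^2$. So one factor of $f_+$ makes an angle of at least $\tau/k^2=5\sqrt\epsilon$ with every factor of $f_-$. Correlation at least $1-\epsilon$ forces an angle of at most $\pi\sqrt{\epsilon/2}<2.5\sqrt\epsilon$. Hence no output is $\epsilon$-accurate for both.

With probability at least $9/10$, all $n$ inputs satisfy $|x_2|\le10n|x_1|$. At such an input, $|f_-|\ge|x_1/2|^k$ and $|f_+-f_-|=2^{2-k}|\tau x_2|^k$. Therefore

$$|f_+/f_--1|\le4(10n\tau)^k\le\epsilon^{k/4}/2.$$

So $f_+=e^\nu f_-$ at these inputs, with $|\nu|\le\epsilon^{k/4}$. The two targets can thus produce identical data with probability at least $9/10$. The success probabilities on the two then sum to at most $11/10$, so they cannot both be at least $9/10$. ■
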